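\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\ff{\varphi}
\def\sp{\operatorname{span}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The optimal rate of dictionary descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimization of a convex function with modulus of smoothness of order $u^q$ by means of a dictionary with norming constant $\beta>0$. Temlyakov proved that $m$ iterations of two greedy algorithms give the error $O(\beta^{-q}m^{1-q})$. We construct a greedy algorithm that converges with a strictly better power of $m$ in every uniformly smooth Banach space. It needs no knowledge of $q$, $\beta$ or the smoothness constant. For spaces with smoothness and convexity of power type we prove a lower bound that matches its error in both $m$ and $\beta$. We also show that the bound for the two original algorithms cannot be improved even in Euclidean space.
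\end{abstract}

\section{Introduction. Earlier results}

{\bf 1.1. The setting.}
Let $X$ be a real Banach space and let $\D$ be a dictionary, that is, a subset of the unit ball with dense span. Its quality is measured by the norming constant
$$
\beta:=\beta(\D,X):=\inf_{\|F\|_{X^*}=1}\ \sup_{g\in\D}|F(g)|.
$$
We look for a combination of few elements of $\D$ that nearly minimizes a Fr\'echet differentiable convex function $E$. Write $E^*:=\inf_XE$. Throughout the paper $E$ satisfies
\begin{equation}\label{1.1}
D:=\{x:E(x)\le E(0)\}\subset\{x:\|x\|\le C_0\}
\end{equation}
and, for some $1<q\le2$,
\begin{equation}\label{1.2}
\rho(E,u):=\frac12\sup_{x\in D,\,\|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr)\le\gamma u^q .
\end{equation}
By $\gamma_\D\in(0,\gamma]$ we denote a constant with which (\ref{1.2}) holds when $y$ runs only over the directions $g/\|g\|$, $0\ne g\in\D$. For $p>1$ we put $p':=p/(p-1)$.

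A {\it weak greedy choice} for $F\in X^*$, with parameter $t\in(0,1]$, is an element $\ff\in\D$ such that
$$
|F(\ff)|\ge t\sup_{g\in\D}|F(g)|.
$$
When $t=1$ we assume that the suprema in question are attained. A weak greedy choice satisfies $|F(\ff)|\ge\theta\|F\|$, where
$$
\theta:=t\beta .
$$

{\bf 1.2. Known rates of convergence.}
The Weak Chebyshev Greedy Algorithm, WCGA(co), and the Weak Greedy Algorithm with Free Relaxation, WGAFR(co), were introduced in \cite{Tco}. Both start at $G_0=0$ and take a weak greedy choice $\ff_m$ for $E'(G_{m-1})$. Then $G_m$ is a minimizer of $E$ on $\sp\{\ff_1,\dots,\ff_m\}$ or on $\sp\{G_{m-1},\ff_m\}$, respectively. Our starting point is the main theorem of Temlyakov's paper \cite[Theorem 3.1]{T}. We display the dependence on $\gamma$, $C_0$ and $t$ given by its proof.

\begin{Theorem}\label{T1.1}
If $\beta>0$, then the WCGA(co) and the WGAFR(co) satisfy
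$$
E(G_m)-E^*\le C(q)\,\gamma\, C_0^q\,\theta^{-q}m^{1-q}.
$$
\end{Theorem}

Any improvement must use the geometry of $X$. Indeed, take the canonical basis of $X=\ell_1^{2m}$ and $E(x)=\sum_i|x_i-1/(2m)|^q$. Here $\beta=\gamma=1$ and $C_0=2$, and every $m$-sparse vector has error at least $2^{-q}m^{1-q}$.

Faster dictionary algorithms are known when $X$ is Euclidean and $q=2$. Locatello et al.\ \cite{Loc}, and Lu, Freund and Mirrokni \cite{LFM} for coordinates, reached the rate $m^{-2}$ in finite dimension by combining greedy and random steps. The closest result to ours is the accelerated gradient boosting of Lu, Karimireddy, Ponomareva and Mirrokni \cite{LKPM}. It is deterministic, its step sizes are tuned to $\gamma$ and $\beta$, and its error is
\begin{equation}\label{1.3}
O\bigl(\gamma\|x^*\|_2^2\,\beta^{-4}m^{-2}\bigr),
\end{equation}
where $x^*$ is a minimizer. In Banach spaces, Berasategui, Bern\'a and Falc\'o \cite{BBF} recently studied norming dictionaries under an additional ellipticity assumption on $E$. We return to their result in subsection 3.3. When no dictionary is imposed, the optimal rate of first order methods in $\ell_r$, $2\le r<\infty$, is $m^{1-q-q/r}$ (see \cite{NN}, \cite{GN}).

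\medskip
{\bf 1.3. New results.}
In Section 3 we define an algorithm that makes at most three weak greedy choices per iteration and minimizes $E$ on a subspace of dimension at most five. In every uniformly smooth space it has the error $O(m^{1-q-q/r})$ with some finite $r=r(X)$. Suppose that $X$ has smoothness of power type $s$ and convexity of power type $r$, and put $\sigma:=\max(q,s)$. Then Theorem \ref{T3.1} gives
\begin{equation}\label{1.4}
E(G_m)-E^*\le C\gamma\|x^*\|^q\,(\theta^{\sigma'}m)^{1-q}\,
\min\bigl\{1,(\theta^{s'}m)^{-q/r}\bigr\}.
\end{equation}
The factor $(\theta^{\sigma'}m)^{1-q}$ equals the rate $\theta^{-q}m^{1-q}$ of Theorem \ref{T1.1} if $q\ge s$, and has a better power of $\theta$ if $q<s$. The last factor is an additional gain. In the following table $m\ge\theta^{-s'}$, and constant factors and $\gamma\|x^*\|^q$ are omitted.
$$
\begin{array}{l|l}
\text{space}&\text{bound (\ref{1.4})}\\ \hline
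\text{Hilbert space}&(\theta^2m)^{1-3q/2}\\
L_p,\ 2\le p<\infty&(\theta^2m)^{1-q-q/p}\\
L_p,\ q\le p\le2&(\theta^{p'}m)^{1-3q/2}\\
\ell_p^d,\ 1<p<q&\theta^{-q}m^{1-q}(\theta^{p'}m)^{-q/2}
\end{array}
$$

Theorem \ref{T4.1} shows that for $m\ge\beta^{-s'}$ and all $q,r,s$ the bound (\ref{1.4}) is optimal in both $m$ and $\beta$. It covers all methods, including randomized ones, that evaluate $E$ and $E'$ on the span of the elements selected so far. Theorem \ref{T4.2} shows that a change of the algorithm is necessary.

Two ideas in the construction are borrowed. Acceleration by minimizing over a subspace that contains a sum of past gradients is due to Nemirovski \cite{Nem}. See \cite{DT}, \cite{NGGD} for later versions and \cite{RM} for a version with normalized gradients. The use of an extra greedy step to follow a momentum vector comes from \cite{LKPM}. In a Banach space the vector to be followed is a nonlinear and only H\"older continuous function of the gradients. We deal with this by keeping it fixed until its residual has been halved, and by weighting the gradients with the time that this takes.

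\section{Approximation steps with respect to a dictionary}

{\bf 2.1. Geometry of the space.}
The modulus of smoothness of a normed space $Z$ is
$$
\rho(Z,u):=\sup_{\|x\|=\|y\|=1}\tfrac12\bigl(\|x+uy\|+\|x-uy\|\bigr)-1 .
$$
In Sections 2 and 3 we assume that $\beta>0$ and that $X$ is uniformly smooth, which means $\rho(X,u)=o(u)$ as $u\to0$. Then $X$ is reflexive, so $E$ has a minimizer $x^*\in D$. Moreover, $X^*$ is superreflexive. Pisier's theorem \cite{P} states that a superreflexive space has an equivalent norm with modulus of smoothness of power type. Hence the following condition always holds with some $r\in[2,\infty)$ and $\kappa\ge1$.

\medskip
{\bf R.} There is a norm $\|\cdot\|_\circ$ on $X^*$ with $\|F\|\le\|F\|_\circ\le\kappa\|F\|$ whose modulus of smoothness is at most $\kappa u^{r'}$.
\medskip

If $X$ has modulus of convexity of power type $r$, then the dual norm itself can be used \cite[Section 1.e]{LT}. To make the dependence on $\beta$ explicit we use a second condition, with $s\in(1,2]$.

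\medskip
{\bf S.} $\rho(X,u)\le\kappa u^s$.
\medskip

Subspaces of $L_p$, $1<p<\infty$, satisfy both conditions with $s=\min(p,2)$, $r=\max(p,2)$ and $\kappa=\kappa(p)$. The next two lemmas are standard, and we include their short proofs.

\begin{Lemma}\label{L2.1}
If $\rho(Z,u)\le\kappa u^p$, $1<p\le2$, then for $x,y\in Z$
$$
\|x+y\|^p+\|x-y\|^p-2\|x\|^p\le(4\kappa+8)\|y\|^p .
$$
\end{Lemma}
\begin{proof}
We may assume $\|x\|=1$. Let $u:=\|y\|$. If $u\ge1$, the left side is at most $2(2u)^p\le8u^p$. If $u<1$, write $\|x\pm y\|=1+a_\pm$. Then $|a_\pm|\le u$ and $a_++a_-\le2\kappa u^p$. By concavity, $(1+a)^p=(1+2a+a^2)^{p/2}\le1+pa+a^2$ for $a\ge-1$. So the left side is at most $4\kappa u^p+2u^2$.
\end{proof}

\begin{Lemma}\label{L2.2}
Let $1<p\le2$ and let $W$ be a continuous convex function on $Z$ with $W(x+y)+W(x-y)-2W(x)\le K\|y\|^p$ for all $x,y$. Then $W$ is Fr\'echet differentiable and
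$$
\|W'(y)-W'(x)\|\le4K\|y-x\|^{p-1}.
$$
\end{Lemma}
\begin{proof}
A subgradient $F$ at $x$ satisfies $0\le W(x+h)-W(x)-F(h)\le K\|h\|^p$. Thus $F=W'(x)$. For $\|h\|=\|y-x\|$, convexity gives
\begin{align*}
\<W'(y)-W'(x),h\>&\le W(y+h)-W(y)-\<W'(x),h\>\\
&\le W(y+h)-W(x)-\<W'(x),y+h-x\>\\
&\le K(2\|y-x\|)^p .
\end{align*}
It remains to take the supremum over $h$.
\end{proof}

Put $V(F):=\|F\|_\circ^{r'}$. By the two lemmas its derivative $J:=V'$ exists and maps $X^*$ to $X^{**}=X$. We have $J(0)=0$ and
\begin{equation}\label{2.1}
\|J(F_1)-J(F_2)\|\le K_1\|F_1-F_2\|^{r'-1},\qquad K_1:=4(4\kappa+8)\kappa^2 .
\end{equation}
In a Hilbert space $J(F)=2F$.

\medskip
{\bf 2.2. Halving a residual.}
Let $z\in X$ be a target and let $v$ be its current approximant. An {\it approximation step} for $(z,v)$ does nothing if $f:=z-v$ is zero. Otherwise let $F_f$ be the functional with $\|F_f\|=1$ and $F_f(f)=\|f\|$. The step takes a weak greedy choice $g$ for $F_f$ and replaces $v$ by $v+\lambda g$, where $\lambda$ minimizes $\|f-\lambda g\|$. This is one iteration of the Weak Dual Greedy Algorithm \cite[Chapter 6]{Tbook}. Define
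\begin{equation}\label{2.2}
\omega:=\sup_{u>0}\bigl(\theta u-2\rho(X,u)\bigr),\qquad n:=\lceil1/\omega\rceil .
\end{equation}
Uniform smoothness gives $\omega>0$, and $\rho(X,u)\ge\max(0,u-1)$ gives $\omega\le1$. The following lemma repeats the argument of \cite[subsection 2.1]{T}.

\begin{Lemma}\label{L2.3}
An approximation step does not increase $\|z-v\|$, and $n$ steps reduce it by a factor of at least $2$. Under condition {\bf S} we have $n\le C(s,\kappa)\theta^{-s'}$.
\end{Lemma}
\begin{proof}
After scaling and a change of sign, $\|f\|=1$ and $F_f(g)\ge\theta$. Then $\|f+ug\|\ge1+\theta u$ for $u>0$, and so $\|f-ug\|\le1-\theta u+2\rho(X,u)$. Each step therefore multiplies the norm of the residual by at most $1-\omega$, and $(1-\omega)^n<1/2$. Under {\bf S}, the choice $u=(\theta/(4\kappa))^{s'-1}$ gives $\omega\ge\frac12(4\kappa)^{1-s'}\theta^{s'}$.
\end{proof}

\section{Accelerated optimization with respect to a dictionary}

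{\bf 3.1. The algorithm.}
For an approximant $G_m$ we write
$$
U_m:=-E'(G_m)/\|E'(G_m)\| .
$$
If $E'(G_m)=0$, then $G_m$ is a minimizer. In that case we stop and put $G_i:=G_m$ for $i>m$. The iterations are grouped into stages, and $m_k$ denotes the last iteration of stage $k$.

\medskip
{\bf Weak Accelerated Greedy Algorithm (WAGA(co)).}
Start with $G_0=v_0=0$ in $X$, $S_0=0$ in $X^*$, and $m_0=0$. Stage $k\ge1$ has two targets: the element $z_{k-1}:=J(S_{k-1})$ and a unit vector $h_{k-1}$ with $U_{m_{k-1}}(h_{k-1})=1$. At the beginning of the stage put $v:=v_{k-1}$ and $w:=0$. For $m=m_{k-1}+1,m_{k-1}+2,\dots$ proceed as follows.

(1) Take a weak greedy choice $\ff_m$ for $U_{m-1}$.

(2) Make one approximation step for $(z_{k-1},v)$ and one for $(h_{k-1},w)$.

(3) Let $G_m$ be a minimizer of $E$ on
$$
L_m:=\sp\{G_{m-1},\ \ff_m,\ v_{k-1},\ G_{m_{k-1}},\ w\}.
$$

(4) If $\|z_{k-1}-v\|\le\frac12\|z_{k-1}-v_{k-1}\|$ and $\|h_{k-1}-w\|\le\frac12$, end the stage and put
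$$
m_k:=m,\qquad v_k:=v,\qquad S_k:=S_{k-1}+\sum_{i=m_{k-1}+1}^{m_k}(U_i+U_{m_k}).
$$

The minimum in step (3) exists by (\ref{1.1}). The values $E(G_m)$ do not increase, so $G_m\in D$. The space $L_m$ lies in the span of the at most $3m$ elements of $\D$ selected so far. Thus $G_m$ is $3m$-sparse, and $E$ is evaluated only at sparse points. The map $J$ depends on $X$ alone, and the algorithm uses none of $q$, $\gamma$, $C_0$, $\beta$, $n$. One may also replace $L_m$ by the span of all selected elements. The proofs below apply to this Chebyshev version without change.

\medskip
{\bf 3.2. Rate of convergence.}

\begin{Theorem}\label{T3.1}
Let $X$ be uniformly smooth, let $r$ and $\kappa$ be as in {\bf R}, and let $\beta(\D,X)>0$. Let $E$ satisfy (\ref{1.1}) and (\ref{1.2}), and let $x^*$ be any minimizer of $E$. Then, with $n$ from (\ref{2.2}), the WAGA(co) satisfies for all $m\ge1$
\begin{equation}\label{3.1}
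E(G_m)-E^*\le C\|x^*\|^q\min\bigl\{\gamma_\D\theta^{-q},\gamma n^{q-1}\bigr\}\,m^{1-q}\min\bigl\{1,(n/m)^{q/r}\bigr\},
\end{equation}
where $C=C(q,r,\kappa)$. If {\bf S} also holds, then (\ref{1.4}) holds with $C=C(q,r,s,\kappa)$.
\end{Theorem}

Introduce the quantities
$$
a_i:=E(G_i)-E^*,\qquad R_i:=a_i/\|E'(G_i)\|,\qquad n_k:=m_k-m_{k-1}.
$$
Lemma \ref{L2.3} gives $1\le n_k\le n$. By step (3), $U_i$ vanishes on $L_i$ for $i\ge1$. In particular $U_i(G_i)=0$, and this is also true for $i=0$. Convexity of $E$ now yields
\begin{equation}\label{3.2}
R_i\le U_i(x^*-G_i)=U_i(x^*)\le\|x^*\| .
\end{equation}
The proof of Theorem \ref{T1.1} bounds each $R_i$ by a constant. We will show that the $R_i$ are on average of order $\|x^*\|(n/m)^{1/r}$. The reason is cancellation in the sum $S_k$.

\begin{Lemma}\label{L3.1}
For every completed stage $k$ we have
$$
\|S_k\|\le(12K_1)^{1/r'}\,m_k\,(n/m_k)^{1/r}.
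$$
\end{Lemma}
\begin{proof}
Let $T_k:=S_k-S_{k-1}$. Then $\|T_k\|\le2n_k\le2n$, and (\ref{2.1}) gives
$$
\|z_k-z_{k-1}\|\le\Lambda:=2K_1n^{r'-1}.
$$
By step (4),
$$
\|z_k-v_k\|\le\Lambda+\|z_{k-1}-v_k\|\le\Lambda+\tfrac12\|z_{k-1}-v_{k-1}\| .
$$
Since $z_0=v_0=0$, induction gives $\|z_k-v_k\|\le2\Lambda$. Consequently $\|z_k-v_{k-1}\|\le3\Lambda$.

The element $v_{k-1}$ belongs to $L_i$ at every iteration $i$ of stage $k$. Hence $T_k(v_{k-1})=0$. Since $V$ is convex and $V'(S_k)=z_k$,
$$
V(S_k)-V(S_{k-1})\le T_k(z_k)=T_k(z_k-v_{k-1})\le6\Lambda n_k .
$$
Summing over the stages we get $\|S_k\|^{r'}\le V(S_k)\le12K_1m_kn^{r'-1}$, which is the claim.
\end{proof}

\begin{Lemma}\label{L3.2}
Let $i<j$ and $a_j>0$. Suppose that $L_j$ contains $G_i$ and a unit vector $y$ such that $|U_i(y)|\ge\alpha>0$ and
$$
E(G_i+uy)+E(G_i-uy)-2E(G_i)\le2\Gamma u^q,\qquad u>0 .
$$
Then
$$
a_j^{1-q'}-a_i^{1-q'}\ge\tfrac12(4\Gamma)^{1-q'}(\alpha/R_i)^{q'} .
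$$
\end{Lemma}
\begin{proof}
We may assume $U_i(y)\ge\alpha$. Put $\eta:=\alpha\|E'(G_i)\|$. By convexity $E(G_i-uy)\ge E(G_i)+\eta u$, and therefore
\begin{equation}\label{3.3}
E(G_i+uy)\le E(G_i)-\eta u+2\Gamma u^q .
\end{equation}
The point $G_i+uy$ lies in $L_j$. Taking $u=u_1:=(\eta/(4\Gamma))^{q'-1}$ we obtain
$$
a_i-a_j\ge\tfrac12(4\Gamma)^{1-q'}\eta^{q'}.
$$
The function $a^{1-q'}$ is convex and $q'-1\ge1$. Hence $a_j^{1-q'}-a_i^{1-q'}\ge a_i^{-q'}(a_i-a_j)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3.1}]
We may assume $a_m>0$. The numbers $b_i:=a_i^{1-q'}$, $0\le i\le m$, are positive and nondecreasing, and $a_m=b_m^{1-q}$.

We apply Lemma \ref{L3.2} in two ways. First, $y=\ff_{i+1}/\|\ff_{i+1}\|$ gives
\begin{equation}\label{3.4}
b_{i+1}-b_i\ge\tfrac12(4\gamma_\D)^{1-q'}\theta^{q'}R_i^{-q'},\qquad 0\le i<m .
\end{equation}
Second, at the end of stage $l+1$ we have $\|h_l-w\|\le1/2$. Thus $U_{m_l}(w)\ge1/2$ and $\|w\|\le3/2$. The space $L_{m_{l+1}}$ contains $G_{m_l}$ and $y=w/\|w\|$, so
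\begin{equation}\label{3.5}
b_{m_{l+1}}-b_{m_l}\ge\tfrac12(4\gamma)^{1-q'}3^{-q'}R_{m_l}^{-q'},\qquad m_{l+1}\le m .
\end{equation}

Summation of (\ref{3.4}), together with (\ref{3.2}), shows that for every $m$
\begin{equation}\label{3.6}
a_m\le8\gamma_\D\|x^*\|^q\theta^{-q}m^{1-q}.
\end{equation}
Also, (\ref{1.2}) at the point $x^*$ gives
$$
a_m\le a_0\le E(0)+E(2x^*)-2E(x^*)\le2\gamma\|x^*\|^q .
$$
These two bounds prove (\ref{3.1}) for $m\le4n$.

Let $m>4n$. Let $k+1$ be the last stage completed within $m$ iterations, and put $M:=m_k$. Then $m>M\ge m-2n>m/2$. By (\ref{3.2}), the definition of $S_k$ and Lemma \ref{L3.1},
$$
\sum_{i=1}^MR_i+\sum_{l=1}^kn_lR_{m_l}\le S_k(x^*)\le M\bar R,
$$
where
$$
\bar R:=(12K_1)^{1/r'}\|x^*\|(n/M)^{1/r}.
$$
Each of the two sums has positive terms and total weight $M$. Jensen's inequality for the convex decreasing function $R^{-q'}$ gives
$$
\sum_{i=1}^MR_i^{-q'}\ge M\bar R^{-q'},\qquad
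\sum_{l=1}^kR_{m_l}^{-q'}\ge\frac1n\sum_{l=1}^kn_lR_{m_l}^{-q'}\ge\frac Mn\bar R^{-q'} .
$$
Now sum (\ref{3.4}) over $1\le i\le M$ and, separately, (\ref{3.5}) over $1\le l\le k$. In both cases the left side is at most $b_m$. Raising to the power $1-q$ we obtain
$$
a_m\le8\gamma_\D\theta^{-q}\bar R^qM^{1-q},\qquad
a_m\le72\gamma n^{q-1}\bar R^qM^{1-q}.
$$
Since $M>m/2$, this proves (\ref{3.1}).

Under {\bf S} we have $n\le C\theta^{-s'}$. As $q=q'(q-1)$ and $\sigma'=\min(q',s')$, the first minimum in (\ref{3.1}) is at most $C\gamma\theta^{-\sigma'(q-1)}$. This gives (\ref{1.4}).
\end{proof}

By (\ref{3.6}) the WAGA(co) retains the bound of Theorem \ref{T1.1} with an absolute constant, however large $r$ and $\kappa$ are. For a Hilbert space and $q=2$, Theorem \ref{T3.1} gives $C\gamma_\D\|x^*\|^2\theta^{-4}m^{-2}$. So even in the setting of (\ref{1.3}) it removes the tuning and replaces $\gamma$ by $\gamma_\D$. The ratio of these constants can be of the order of the dimension. For the canonical basis of $\ell_2^d$ and $E(x)=(x_1+\dots+x_d-1)^2+\|x\|_2^2$, their best values are $\gamma=d+1$ and $\gamma_\D=2$.

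The proof needs (\ref{1.2}) only for $u\le3C_0$. Indeed, if $u_1\ge3C_0$ in Lemma \ref{L3.2}, then (\ref{3.3}) with $u=3C_0$ would place $G_i+3C_0y$ in $D$. This is impossible, because $D$ has diameter at most $2C_0$.

\medskip
{\bf 3.3. Energy functions with a growth condition.}
Restarts give a further gain when $E$ grows away from its set of minimizers $\mathcal M$. Put $y_0:=0$. For $i\ge1$ apply $2^i$ iterations of the WAGA(co) to $E(y_{i-1}+\cdot)$, and let $y_i$ be $y_{i-1}$ plus the output.

\begin{Corollary}\label{C3.1}
In addition to the assumptions of Theorem \ref{T3.1}, suppose that $E(x)-E^*\ge\mu\operatorname{dist}(x,\mathcal M)^\nu$ on $D$, with $\mu>0$ and $\nu>q$. Then after $m$ iterations in total the restarted algorithm has the error
$$
O(m^{-\lambda}),\qquad\lambda:=\frac{\nu}{\nu-q}\Bigl(q-1+\frac qr\Bigr).
$$
\end{Corollary}
\begin{proof}
The level sets decrease, so (\ref{1.2}) remains valid after each restart. Let $\epsilon_i:=E(y_i)-E^*$. Theorem \ref{T3.1}, applied with the minimizer nearest to $y_{i-1}$, gives $\epsilon_i\le A\epsilon_{i-1}^{q/\nu}2^{-i(q-1+q/r)}$ with $A$ independent of $i$. Thus $\delta_i:=2^{i\lambda}\epsilon_i$ satisfies $\delta_i\le A2^{\lambda q/\nu}\delta_{i-1}^{q/\nu}$. This sequence is bounded because $q/\nu<1$. The first $i$ runs take fewer than $2^{i+1}$ iterations, and the error never increases.
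\end{proof}

For comparison, \cite[Theorem 3.8]{BBF} gives the exponent $(q-1)/(\nu-q)$. It is proved in reflexive spaces under ellipticity of order $\nu$, which implies the growth condition above.

\section{Lower bounds}

{\bf 4.1. Arbitrary dictionary methods.}
A {\it dictionary method} selects elements $\ff_1,\dots,\ff_m\in\D$ one after another and outputs a point of $\Phi_m$. Here $\Phi_i:=\sp\{\ff_1,\dots,\ff_i\}$ and $\Phi_0:=\{0\}$. The element $\ff_{i+1}$ may depend in any way on $\ff_1,\dots,\ff_i$ and on the values $E(x)$ and $E'(x)\in X^*$ at all points $x\in\Phi_i$. It may also depend measurably on a random seed. The method may know $X$, $\D$, $q$, $\gamma$, $C_0$ and $m$.

The WCGA(co), the WGAFR(co), the WAGA(co) and the algorithm of \cite{LKPM} are dictionary methods. The definition excludes algorithms that evaluate $E$ outside $\Phi_i$, for instance along all directions of $\D$ as in \cite{BBF}.

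We use spaces of arrays $x=(x_{ij})$, $1\le i\le d$, $j\ge1$, and denote the $j$th column by $x^j\in\R^d$. The spaces $\ell_r(\ell_s^d)$ and $\ell_s^d(\ell_r)$ have the norms
$$
\Bigl(\sum_j\Bigl(\sum_i|x_{ij}|^s\Bigr)^{r/s}\Bigr)^{1/r}
\quad\text{and}\quad
\Bigl(\sum_i\Bigl(\sum_j|x_{ij}|^r\Bigr)^{s/r}\Bigr)^{1/s}.
$$
If both exponents of such a space $Z$ lie in $[p_1,p_2]$, where $1<p_1\le2\le p_2<\infty$, then
\begin{equation}\label{4.1}
\rho(Z,u)\le(p_2-1)u^{p_1}.
\end{equation}
This is classical (see \cite[Section 1.f]{LT}). Indeed, Bonami's two-point inequality gives, for real $a$ and $b$,
$$
\Bigl(\frac{|a+b|^{p_2}+|a-b|^{p_2}}2\Bigr)^{1/p_2}
\le\bigl(a^2+(p_2-1)b^2\bigr)^{1/2}
\le\bigl(|a|^{p_1}+(p_2-1)|b|^{p_1}\bigr)^{1/p_1}.
$$
By Minkowski's inequality $Z$ is $p_2$-concave and $p_1$-convex with constants one. So the inequality between the outer terms also holds for the norm of $Z$, and (\ref{4.1}) follows. Applying (\ref{4.1}) to the space and to its dual, we see that for $1<s\le2\le r<\infty$ both spaces satisfy {\bf R} and {\bf S} with $\kappa=\max(r,s')-1$, independently of $d$.

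\begin{Theorem}\label{T4.1}
Let $1<s\le2\le r<\infty$, $1<q\le2$, $\sigma=\max(q,s)$ and $0<\beta\le1$. Put $d:=\lfloor\beta^{-s'}\rfloor$, and let $X$ be either $\ell_r(\ell_s^d)$ or $\ell_s^d(\ell_r)$. There is a dictionary $\D$ of unit vectors with $\beta(\D,X)\ge\beta$ and the following property. For all $m\ge\beta^{-s'}$ and $\gamma,C_0>0$, and for every dictionary method, there is a Fr\'echet differentiable convex $E$ satisfying (\ref{1.1}) and (\ref{1.2}) such that with probability at least $1/2$
$$
\inf_{x\in\Phi_m}E(x)-E^*\ge c(q,r,s)\,\gamma C_0^q\,(\beta^{\sigma'}m)^{1-q}(\beta^{s'}m)^{-q/r}.
$$
\end{Theorem}

The proof uses local smoothing of a maximum of shifted functions, following Guzm\'an and Nemirovski \cite{GN}. We choose the dictionary and the terms of the maximum so that the discovery of each new term costs about $d/2$ elements.

\begin{proof}
{\it The dictionary.} Let $\D$ consist of all finitely supported unit vectors with at most one nonzero entry in each column. Take $F\in X^*$. If $X=\ell_r(\ell_s^d)$, keep one entry of largest modulus in each column of $F$. If $X=\ell_s^d(\ell_r)$, keep one row of largest $\ell_{r'}$ norm. In both cases the part that is kept has norm at least $d^{-1/s'}\|F\|$. This norm is the supremum of $|F(g)|$ over the $g\in\D$ supported on the kept positions. Hence $\beta(\D,X)\ge d^{-1/s'}\ge\beta$.

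\smallskip
{\it The functions.} The quotient of the error by $\gamma C_0^q$ is invariant under the substitution $E\mapsto aE(\cdot/\lambda)$, $a,\lambda>0$. It is therefore enough to treat one pair $\gamma,C_0$ that does not depend on the method. Let $Y$ be the space $X$ with $s$ replaced by $\sigma$. Then
$$
\|x^j\|_\sigma\le\|x\|_Y\le\|x\|_X\le d^{1/s-1/\sigma}\|x\|_Y .
$$
Put
$$
d_0:=\lceil d/2\rceil,\quad\tau:=d-d_0+1,\quad N:=\lfloor m/\tau\rfloor+1,\quad B:=24N^{1+1/r}.
$$
For $\xi\in\R^d$ define
$$
\psi(\xi):=\max_{|I|=d_0}\Bigl(-d_0^{-1/\sigma'}\sum_{i\in I}\xi_i\Bigr).
$$
This function is convex and $1$-Lipschitz on $\ell_\sigma^d$, and $\psi(0)=0$. If $\xi$ has at most $\tau-1$ nonzero entries, then it has at least $d_0$ zero entries, and so $\psi(\xi)\ge0$.

The column numbers $1=j_1<j_2<\dots<j_N$ will be chosen below. For $1\le k\le N$ put
$$
H_k(x):=\max\Bigl\{\|x\|_Y-B,\ \max_{1\le l\le k}\bigl(\psi(x^{j_l})-4l\bigr)\Bigr\},
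$$
$$
E_k(x):=\inf_h\bigl(H_k(x+h)+\|h\|_Y^q\bigr).
$$
Both functions are convex and $1$-Lipschitz on $Y$. The infimum can be restricted to $\|h\|_Y\le1$, because any other $h$ gives a larger value than $h=0$. In particular
\begin{equation}\label{4.2}
H_k-1\le E_k\le H_k .
\end{equation}
For every $h$ we have $E_k(x\pm y)\le H_k(x+h)+\|h\mp y\|_Y^q$. By (\ref{4.1}), $\rho(Y,u)\le(r-1)u^q$. So Lemma \ref{L2.1} gives
$$
E_k(x+y)+E_k(x-y)-2E_k(x)\le(4r+4)\|y\|_Y^q\le(4r+4)\|y\|_X^q .
$$
Thus $E_k$ satisfies (\ref{1.2}) with $\gamma=2r+2$, and it is Fr\'echet differentiable by Lemma \ref{L2.2}.

We take $E:=E_N$. If $x\in D$, then $\|x\|_Y-B-1\le E(x)\le H_N(0)=-4$. Hence (\ref{1.1}) holds with $C_0=d^{1/s-1/\sigma}B$. Let $\bar x$ have all entries equal to $8Nd_0^{-1/\sigma}$ in the columns $j_1,\dots,j_N$, and zero entries elsewhere. Then $\psi(\bar x^{j_l})=-8N$ and $\|\bar x\|_Y\le16N^{1+1/r}$. Therefore
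\begin{equation}\label{4.3}
E^*\le H_N(\bar x)\le-8N .
\end{equation}

\smallskip
{\it The choice of columns.} Suppose that $j_1,\dots,j_k$ have been chosen, where $k<N$. Run the method on $E_k$. Its first $k\tau$ elements are finitely supported. So we can fix $j_{k+1}>j_k$ such that, with probability at least $1-1/(2N)$, they all vanish in the columns $j\ge j_{k+1}$. These $N-1$ events hold simultaneously with probability at least $1/2$. Fix a seed for which they do.

We claim that for $0\le k<N$ the runs on the functions $E_l$, $\max(k,1)\le l\le N$, have the same first $k\tau$ elements, and that these elements vanish in the columns $j\ge j_{k+1}$. For $k=0$ there is nothing to prove.

Assume the claim for $k-1$ and consider the run on $E_k$. Let $i<k\tau$ and $x\in\Phi_i$. The first $(k-1)\tau$ elements vanish in column $j_k$, and each later element has at most one nonzero entry there. Thus $x^{j_k}$ has at most $\tau-1$ nonzero entries, and $\psi(x^{j_k})\ge0$. By the choice of the seed, $x^{j_l}=0$ for $l>k$. Consequently, if $\|y-x\|_Y\le2$ and $l>k$, then
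$$
\psi(y^{j_l})-4l\le-4k-2\le\psi(y^{j_k})-4k .
$$
So $H_l=H_k$ within distance $2$ of $x$, and $E_l=E_k$ within distance $1$ of $x$. It follows that $E_l$ and $E_k$ have the same values and derivatives on $\Phi_i$. By induction on $i$, the runs select the same first $k\tau$ elements. The claim is proved.

\smallskip
{\it The error.} By the claim for $k=N-1$, the first $(N-1)\tau$ elements of the run on $E$ vanish in column $j_N$. Since $m<N\tau$, every $x\in\Phi_m$ has $\psi(x^{j_N})\ge0$. From (\ref{4.2}) and (\ref{4.3}) we get, for such $x$,
$$
E(x)-E^*\ge4N-1\ge c\,\gamma C_0^q\,d^{q/\sigma-q/s}N^{1-q-q/r}.
$$
Here $N\le3m/d$, because $\tau>d/2$ and $m\ge d$. It remains to use the inequalities $\beta^{-s'}/2\le d\le\beta^{-s'}$ and the identity
$$
s'(q/\sigma-q/s+q-1)=\sigma'(q-1),
$$
which holds both for $\sigma=s$ and for $\sigma=q$.
\end{proof}

For $m\ge\beta^{-s'}$, Theorem \ref{T3.1} with $t=1/2$ and Theorem \ref{T4.1} determine, up to constants, the best worst-case error of dictionary methods over spaces satisfying {\bf R} and {\bf S} with a fixed $\kappa\ge\max(r,s')-1$. The spaces $\ell_p(\ell_2^d)$ and $\ell_p^d(\ell_2)$ embed isometrically in $L_p$. So (\ref{1.4}) is already optimal on the class of subspaces of $L_p$, for each $1<p<\infty$. In particular, the factor $\beta^{-4}$ of (\ref{1.3}) is necessary in Hilbert space.

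\medskip
{\bf 4.2. The original algorithms.}
The gain in Theorem \ref{T3.1} cannot be obtained by a better analysis of the algorithms of Theorem \ref{T1.1}.

\begin{Theorem}\label{T4.2}
Let $1<q\le2$, $0<\beta\le1/2$ and $m\ge\beta^{-q'}$. In $X=\ell_2^{2m+2}$ there are a dictionary of unit vectors with $\beta(\D,X)\ge\beta$ and a differentiable convex $E$ satisfying (\ref{1.1}) and (\ref{1.2}) such that a common realization of the WCGA(co) and the WGAFR(co) with $t=1$ has
$$
E(G_m)-E^*=\tfrac12\,72^{-q}\,\gamma C_0^q\,\beta^{-q}m^{1-q}.
$$
\end{Theorem}

We prescribe the values and gradients along the trajectory and extend them by the convex envelope formula of Azagra, Le Gruyer and Mudarra \cite{ALM}.

\begin{proof}
Let $M:=2m$ and $A:=2\beta\sqrt M\le\sqrt M$, and let $e_i$ be the coordinate vectors. Put $y_k:=e_1+\dots+e_k$ for $0\le k\le M$, and
$$
P_k:=-Ae_{k+1}-(e_{k+1}+\dots+e_M)\quad(0\le k<M),\qquad P_M:=0 .
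$$
Then $\|P_k\|\le2\sqrt M$. With $\gamma:=(6A)^q$ define
$$
l_k(x):=\frac{M-k}2+\<P_k,x-y_k\>,\qquad\Psi_k(x):=l_k(x)+\gamma\|x-y_k\|^q .
$$
The difference $l_j(y_j)-l_k(y_j)$ equals $(k-j)/2$ for $j<k$ and $A+(j-k)/2$ for $j>k$. Since $q'\ge2$ and $M^{1/2-1/q'}\le\beta\sqrt M\le A$, for $j\ne k$ we have
$$
\|P_j-P_k\|\le2A+|j-k|^{1/2}\le3A|j-k|^{1/q'} .
$$
Young's inequality gives $\|P_j-P_k\|u\le|j-k|/2+\gamma u^q$ for $u\ge0$. Hence, for all $j$ and $k$,
$$
\Psi_j(x)-l_k(x)=l_j(y_j)-l_k(y_j)+\<P_j-P_k,x-y_j\>+\gamma\|x-y_j\|^q\ge0 .
$$

Let $E$ be the largest convex minorant of $\min_j\Psi_j$. Then $l_k\le E\le\Psi_k$ for all $k$. It follows that
$$
E(y_k)=(M-k)/2,\qquad E'(y_k)=P_k,\qquad E^*=0 .
$$
The value $E(x)$ is the infimum of $\sum_i\lambda_i\Psi_{j_i}(x_i)$ over all indices $j_i$ and all convex combinations $x=\sum_i\lambda_ix_i$. Shift all $x_i$ by $\pm y$ and use the Euclidean inequality $\|h+y\|^q+\|h-y\|^q\le2\|h\|^q+2\|y\|^q$. This gives $E(x+y)+E(x-y)-2E(x)\le2\gamma\|y\|^q$. So (\ref{1.2}) holds, and $E$ is differentiable by Lemma \ref{L2.2}.

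Next, $\gamma M^{(q-1)/2}=12^q\sqrt M(\beta^{q'}M)^{q-1}\ge12\sqrt M$. Thus $\gamma u^q\ge12\sqrt M(u-\sqrt M)$ for all $u\ge0$, and
$$
\Psi_j(x)\ge10\sqrt M\|x-y_j\|-12M\ge10\sqrt M\|x\|-22M .
$$
The right side is convex, so it is also a minorant of $E$. As $E(0)=M/2$, condition (\ref{1.1}) holds with $C_0=3\sqrt M$.

Let $\D$ be the set of unit vectors $g$ with $|\<P_k,g\>|\le A+1$ for all $k$. It contains every $e_i$. Given a unit vector $F$, choose a unit vector $e\in\sp\{e_{M+1},e_{M+2}\}$ orthogonal to $F$. The unit vector $g:=\beta F+(1-\beta^2)^{1/2}e$ satisfies $|\<P_k,g\>|\le2\beta\sqrt M=A$ and $\<F,g\>=\beta$. Therefore $\beta(\D,X)\ge\beta$.

For $k<M$ we have $|\<P_k,e_{k+1}\>|=A+1$, so $e_{k+1}$ is a greedy choice for $E'(y_k)$ with $t=1$. The vector $P_{k+1}$ is orthogonal to $e_1,\dots,e_{k+1}$. Hence $y_{k+1}=y_k+e_{k+1}$ minimizes $E$ on their span, and therefore also on $\sp\{y_k,e_{k+1}\}$. Thus $G_k=y_k$ is a realization of both algorithms. Its error after $m$ iterations is $m/2$, while $\gamma C_0^q=(72\beta m)^q$.
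\end{proof}

\end{document}
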